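\documentclass[12pt,letterpaper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Pol}{Pol}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{example}[thm]{Example}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}

\title{Two- and Three-Ballot Justifications for\\ Generalizations of Approval Voting}
\author{Claude}
\date{Autonomous unpublished manuscript}

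\begin{document}
\maketitle
\tableofcontents

\section*{Abstract}
In $k,p$-approval voting, a ballot $b$ gives $|b|^{-1/p}$ points to each candidate it approves, and the $k$ highest-scoring of the $n$ candidates are elected. Nathan characterized this rule, among faithful, consistent, and scale-invariant rules on real-valued profiles, by a cancellation axiom. He gave a second characterization by disjoint equality for $k=1$, leaving $k>1$ open. We strengthen both results within the same class of rules. Cancellation is needed only for partitions of the candidates into at most three ballots, and for $n\ge3$ two ballots are not enough. Disjoint equality characterizes the rule for every $k$ once its two ballots may share one candidate. Our main theorem determines, for $n\ge k+2$, all rules in the class that satisfy disjoint equality itself. They are the $p$-normalized Thiele rules whose weights are positive, possibly lexicographic, and read the same forwards and backwards. Neither neutrality nor continuity is assumed. We deduce that disjoint equality characterizes $k,p$-approval voting exactly when $k=1$, or $k=2$ and $n\ge4$. For $p\in\{1,\infty\}$, these characterizations also hold for ordinary elections, without scale invariance or anonymity.

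\section{Introduction}
Under approval voting, a voter names a set of candidates and each of them receives a point. Under satisfaction approval voting \cite{BK}, the named candidates share one point. Nathan \cite{N} placed both in a single family, $k,p$-approval voting, where each ballot is normalized in the $\mathcal L^p$-norm and a committee of size $k$ is chosen from $n$ candidates.

The main theorem of \cite{N} characterizes this rule by $k$-faithfulness, consistency, positive scaling, and $p$-cancellation. The last axiom is a strong one. It prescribes the outcome of every profile in which all candidates have the same score, however many different ballots are cast. A more modest axiom, $p$-disjoint equality, concerns only two disjoint ballots. It is shown in \cite{N} that this axiom can replace $p$-cancellation when $k=1$, and the case $k>1$ is left open.

In this paper we keep the first three axioms and determine how much more is needed.
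\begin{itemize}
\item For all $k<n$ and all $p$, it is enough to require cancellation for partitions of the candidates into at most three ballots. It is also enough to prescribe the outcome for two ballots sharing at most one candidate (Theorem~\ref{thm:few}). This contains both characterizations in \cite{N}.
\item For $n\ge k+2$, we find every rule satisfying $p$-disjoint equality (Theorem~\ref{thm:main}, our main result). In each of them, a ballot values its $j$th elected candidate at $w_j>0$, before normalization, and $w_j=w_{k+1-j}$. The weights may be vectors, compared lexicographically.
\item As a consequence, $p$-disjoint equality characterizes $k,p$-approval voting exactly when $k=1$, or $k=2$ and $n\ge4$ (Corollary~\ref{cor:range}). For all $n\ge k+2$, it does so together with cancellation on one explicit profile (Corollary~\ref{cor:one}).
\end{itemize}
Lackner and Skowron \cite{LS} had already noted that two disjoint ballots do not always suffice for multiwinner approval voting. What Theorem~\ref{thm:main} adds is that, for $n\ge k+2$, they still force the rule to treat candidates symmetrically and to maximize a score, and that the weights are the only freedom left.

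Section 2 fixes notation. Section 3 reviews earlier characterizations and proves the results above. Section 4 treats elections with whole, named voters when $p\in\{1,\infty\}$. Section 5 concludes.

\section{Definitions and Notation}
We use the following conventions.
\begin{itemize}
\item We write $A+c$ for $A\cup\{c\}$ and $A-c$ for $A\setminus\{c\}$.
\item The operator $\argmax$ returns the set of all maximizers, and $1/\infty=0$.
\item An \textbf{ordered vector space} has a total order preserved by addition and by positive scalars. An example is $\R^r$ with the \textbf{lexicographic order}, in which a vector is positive if its first nonzero entry is positive.
\end{itemize}
Throughout, integers $1\le k<n$ and $p\in[1,\infty]$ are fixed. The model is that of \cite[Section 3]{N}.

\begin{definition}
The set of \textbf{candidates} is $\cC=\{c_1,\dots,c_n\}$. The set $\cO$ of \textbf{committees} consists of its $k$-element subsets, and the set $\cI$ of \textbf{ballots} consists of its nonempty subsets. A \textbf{profile} is an element of $\Pi=\R_{\ge0}^{\cI}$, and a \textbf{signed profile} is an element of $V=\R^{\cI}$. A \textbf{voting rule} $\cF$ assigns to each profile $\pi$ a nonempty set $\cF(\pi)\subseteq\cO$, whose members \textbf{win} at $\pi$.
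\end{definition}

Let $\pi^b$ be the profile with a single vote, for $b$. We write
$$[b]=|b|^{1/p}\pi^b,\qquad [\emptyset]=0,\qquad [c]=[\{c\}].$$
Thus $[b]$ is the unit score ballot profile $\theta_p^b$ of \cite{N}. Each $v\in V$ has a unique expansion $v=\sum_{b\in\cI}\gamma_b(v)[b]$, where $\gamma_b(v)=v(b)/|b|^{1/p}$.

\begin{definition}
The \textbf{score} of a candidate is $s_p(c,v)=\sum_{b\ni c}\gamma_b(v)$, and \textbf{$k,p$-approval voting} is the rule
$$\cF_{k,p}(\pi)=\argmax_{K\in\cO}\sum_{c\in K}s_p(c,\pi).$$
\end{definition}

The next rules are normalized versions of Thiele's methods (see \cite{LS}). As in Young's composite scoring rules \cite{Y}, later coordinates of the score break ties left by earlier ones.

\begin{definition}\label{def:pal}
Let $w_1,\dots,w_k$ be positive elements of lexicographic $\R^r$ with $w_j=w_{k+1-j}$ for all $j$. Put $g(0)=0$, $g(j)=w_1+\dots+w_j$, and
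$$T_v(K)=\sum_{b\in\cI}\gamma_b(v)\,g(|b\cap K|).$$
The rule $\pi\mapsto\argmax_{K\in\cO}T_\pi(K)$ is a \textbf{palindromic $p$-Thiele rule}.
\end{definition}

\begin{example}
Equal weights give $\cF_{k,p}$. For another case, take $k=3$, $n=5$, and $w=(1,2,1)$. At $[\{c_1,c_2\}]+[\{c_3,c_4,c_5\}]$, every committee receives $4$. At $[\{c_1,c_2\}]+[\{c_3,c_4\}]+[c_5]$, the committee $\{c_1,c_2,c_3\}$ receives $4$ and $\{c_1,c_3,c_5\}$ receives $3$. Under $\cF_{3,p}$, all committees tie at both profiles.
\end{example}

Two committees are \textbf{adjacent} if they share $k-1$ members. Paths and connectedness refer to this graph. For $P\subseteq Q\subseteq\cC$ with $|P|\le k\le|Q|$, the set
$$\cO(P,Q)=\{K\in\cO:P\subseteq K\subseteq Q\}$$
is called an \textbf{interval}. Every interval, including $\cO$, is connected.

\section{Axiomatic Justifications}

\subsection{Prior Results}
For $b\subseteq\cC$, let $\cW_k(b)=\{K\in\cO:b\subseteq K\text{ or }K\subseteq b\}$. These are the committees that contain as much of $b$ as possible. The axioms used in \cite{N} are the following.
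\begin{itemize}
\item \textbf{$k$-faithfulness:} $\cF(\pi^b)=\cW_k(b)$ for every ballot $b$.
\item \textbf{Consistency:} $\cF(\pi+\pi')=\cF(\pi)\cap\cF(\pi')$ whenever this intersection is nonempty.
\item \textbf{Positive scaling:} $\cF(\lambda\pi)=\cF(\pi)$ for all real $\lambda>0$.
\item \textbf{$p$-cancellation:} $\cF(\pi)=\cO$ whenever $\pi$ is \textbf{balanced}, meaning that $s_p(c,\pi)$ is the same for all $c$.
\item \textbf{$p$-disjoint equality:} $\cF([b]+[b'])=\cW_k(b\cup b')$ for disjoint ballots $b,b'$.
\end{itemize}
We call a rule \textbf{admissible} if it satisfies the first three. The rule $\cF_{k,p}$ satisfies all five.

\begin{thm}[{\cite[Sections 3.3 and 3.4]{N}}]\label{thm:nathan}
The only admissible rule satisfying $p$-cancellation is $\cF_{k,p}$. If $k=1$, it is also the only admissible rule satisfying $p$-disjoint equality.
\end{thm}

For $k=1$ and $p=\infty$, these characterizations go back to Fishburn (see \cite{F}), Al\'os-Ferrer \cite{A}, and Brandl and Peters \cite{BP}.

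For committees, Lackner and Skowron \cite{LS} characterize multiwinner approval voting among rules that rank all committees. They assume anonymity, neutrality, consistency, weak efficiency, continuity, and a form of disjoint equality for any number of voters. Their Appendix C notes that the two-voter form is insufficient. For rules that return winning committees, Dong and Lederer \cite{DL} characterize Thiele rules by anonymity, neutrality, consistency, continuity, and independence of losers. They also characterize approval voting with weights depending on ballot size, and satisfaction approval voting in particular, again assuming neutrality and continuity. Without neutrality, consistency permits rules of quite different kinds \cite{PS}. We assume neither neutrality nor continuity, and our proofs do not use these characterizations.

\subsection{New Axioms}
Our first axiom keeps only finitely many instances of $p$-cancellation.

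\begin{definition}
A rule satisfies \textbf{three-ballot $p$-cancellation} if $\cF([b]+[b']+[b''])=\cO$ whenever $b,b',b''$ are disjoint sets, possibly empty, with union $\cC$.
\end{definition}

The second allows the two ballots in disjoint equality to have a common candidate, who must then be elected.

\begin{definition}
A rule satisfies \textbf{$p$-near-disjoint equality} if, for ballots with $|b\cap b'|\le1$,
$$\cF([b]+[b'])=\cW_k(b\cap b')\cap\cW_k(b\cup b').$$
\end{definition}

Since $\cW_k(\emptyset)=\cO$, this implies $p$-disjoint equality. For admissible rules with $k=1$ the two are equivalent, because faithfulness and consistency already settle the case $|b\cap b'|=1$. The table shows what we will prove about admissible rules.

\begin{center}
\begin{tabular}{c|c|c}
Added axiom & Range & Rules that remain\\ \hline\hline
three-ballot $p$-cancellation & $n\ge k+1$ & $\cF_{k,p}$\\
$p$-near-disjoint equality & $n\ge k+1$ & $\cF_{k,p}$\\
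$p$-disjoint equality & $n\ge k+2$ & palindromic $p$-Thiele rules
\end{tabular}
\end{center}

\begin{remark}
Call $\pi$ \textbf{null} if $\cF(\pi)=\cO$. For an admissible rule, adding a null profile never changes an outcome. The profile $[\cC]$ is null by faithfulness. So is $0$, since $\cF(0)=\cF(0+[\cC])$. Hence the equation in $p$-disjoint equality holds automatically if $b$ or $b'$ is empty.
\end{remark}

\subsection{Faithfulness, Consistency, Positive Scaling, and Few Ballots}
We begin with a common strengthening of the two parts of Theorem~\ref{thm:nathan}.

\begin{thm}\label{thm:few}
For an admissible rule $\cF$, the following are equivalent:
\begin{enumerate}
\item[(i)] $\cF=\cF_{k,p}$;
\item[(ii)] $\cF$ satisfies three-ballot $p$-cancellation;
\item[(iii)] $\cF$ satisfies $p$-near-disjoint equality.
\end{enumerate}
\end{thm}

We need three lemmas, which will also be used in the next subsection. In them, $\cF$ is an admissible rule satisfying $p$-disjoint equality.

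The profile $\zeta=\sum_{b\in\cI}[b]$ is a sum of null profiles $[b]+[\cC\setminus b]$, so it is null. We can therefore extend $\cF$ to $V$ by setting $\cF(v)=\cF(v+t\zeta)$ for any $t\ge0$ with $v+t\zeta\in\Pi$. The extension is well defined and satisfies consistency and positive scaling. In particular, $\{v\in V:K\in\cF(v)\}$ is a convex cone containing $0$.

\begin{definition}
For committees $K,K'$, write $u\succeq_{K,K'}v$ if $u-v=x-y$ for some $x,y\in V$ with $K\in\cF(x)$ and $K'\in\cF(y)$.
\end{definition}

This relation is reflexive, transitive, and preserved by addition and positive scalars. We write $\sim$ and $\succ$ for its symmetric and strict parts, and omit the subscripts when the pair is clear. The set $\{v:v\sim0\}$ is a linear subspace. Exchanging $K$ and $K'$ reverses the relation.

\begin{lemma}\label{lem:compare}
Fix a pair $K,K'$ and let $v\in V$.
\begin{enumerate}
\item[(a)] If $K$ wins at $v$, then $v\succeq0$. If $K'$ wins at $v$, then $v\preceq0$.
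\item[(b)] If $v\succeq0$ and $K'$ wins at $v$, then $K$ wins at $v$.
\item[(c)] If $K$ wins at $v$ and $K'$ does not, then $v\succ0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) holds because $0$ is null. For (b), write $v=x-y$ as in the definition. Since $K'$ wins at $v$ and at $y$, consistency gives $K\in\cF(x)=\cF(v)\cap\cF(y)$. Part (c) follows from (a), and from (b) with the committees exchanged.
\end{proof}

Let $|S|=k-1$ and let $c,d$ be distinct candidates outside $S$. A relation \textbf{on the edge} $(S;c,d)$ refers to the pair $K=S+c$, $K'=S+d$.

\begin{lemma}\label{lem:edge}
Let $U=S+c+d$ and $b\subseteq\cC$. On the edge $(S;c,d)$:
\begin{enumerate}
\item[(a)] $[b]\sim-[U\setminus b]\sim[b\cap U]$;
\item[(b)] $[b]\sim0$ if $b$ contains both or neither of $c,d$;
\item[(c)] $[b]\succ0$ if $b$ contains $c$ but not $d$, and $[b]\prec0$ if it contains $d$ but not $c$.
\end{enumerate}
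\end{lemma}

\begin{proof}
The sets $b$ and $U\setminus b$ are disjoint and their union contains $U$. So both committees win at $[b]+[U\setminus b]$, and this profile is equivalent to $0$. The same applies to $b\cap U$, which proves (a). Now let $A\subseteq S$. Both committees win at $[A]$, so $[A]\sim0$ and $[A+c+d]\sim-[S\setminus A]\sim0$. At $[A+c]$, the committee $S+c$ wins and $S+d$ does not. At $[A+d]$ the reverse holds. With (a), this gives (b) and (c).
\end{proof}

Let $T$ be a function from $\cO$ to an ordered vector space. We use three terms.
\begin{itemize}
\item $T$ \textbf{governs} $v$ if, for all adjacent $K,K'$, we have $v\succeq_{K,K'}0$ exactly when $T(K)\ge T(K')$.
\item $T$ is \textbf{unimodal} if from every committee to every maximizer of $T$ there is a path along which $T$ never decreases.
\item $T$ is \textbf{affine} if it has the form $T(K)=\lambda_0+\sum_{c\in K}\lambda_c$.
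\end{itemize}

\begin{lemma}\label{lem:climb}
\begin{enumerate}
\item[(a)] If $T$ governs $v$, then no winner at $v$ has a neighbor with a larger value of $T$. If $T$ is also unimodal, then $\cF(v)=\argmax T$.
\item[(b)] An affine function is unimodal. It is maximized by every committee that has no neighbor of larger value.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first claim is Lemma~\ref{lem:compare}(a). For the second, follow a nondecreasing path from any winner to any maximizer. Every committee on it wins, by Lemma~\ref{lem:compare}(b). By the first claim, $T$ is constant along it.

(b) If $K$ has no neighbor of larger value, then $\lambda_c\ge\lambda_d$ for all $c\in K$ and $d\notin K$. Starting from any committee, we can reach $K$ by repeatedly replacing a member outside $K$ with a member of $K$. No step decreases the value.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:few}]
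(i)$\Rightarrow$(ii). In the profiles concerned, each candidate has score $1$.

(ii)$\Rightarrow$(iii). Let $A,B$ be disjoint and let $R=\cC\setminus(A\cup B)$. Both $[A]+[B]+[R]$ and $[A\cup B]+[R]$ are null. Hence, for every profile $\pi$,
$$\cF(\pi+[A]+[B])=\cF(\pi+[A]+[B]+[A\cup B]+[R])=\cF(\pi+[A\cup B]).$$
Applying this twice gives
$$\cF([b]+[b'])=\cF([b]+[b'\setminus b]+[b\cap b'])=\cF([b\cup b']+[b\cap b']).$$
A maximal chain of subsets through $b\cap b'$ and $b\cup b'$ contains a committee. So $\cW_k(b\cap b')$ meets $\cW_k(b\cup b')$, and admissibility gives (iii).

(iii)$\Rightarrow$(i). The lemmas apply. Fix an edge $(S;c,d)$, let $s\in A\subseteq S$, and put $b'=(S\setminus A)+s+d$. The ballots $A+c$ and $b'$ have intersection $\{s\}$ and union $S+c+d$. By (iii), both $S+c$ and $S+d$ win at $[A+c]+[b']$. Together with Lemma~\ref{lem:edge}(a), this gives
$$[A+c]\sim-[b']\sim[(A-s)+c].$$
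By induction, $[A+c]\sim[c]$ for all $A\subseteq S$. Lemma~\ref{lem:edge} now shows that every $v\in V$ satisfies
$$v\sim\bigl(s_p(c,v)-s_p(d,v)\bigr)[c],\qquad\text{where }[c]\succ0.$$
So the affine function $K\mapsto\sum_{c\in K}s_p(c,v)$ governs $v$, and Lemma~\ref{lem:climb} gives (i).
\end{proof}

The merging of disjoint ballots in this proof comes from \cite{A} and is also used in \cite{N}. Signed profiles and their cones go back to \cite{Y}. Completing a ballot by a disjoint one to create a tie, as in Lemma~\ref{lem:edge}, is the idea behind the single-winner proof in \cite{BP}.

The next result limits how much further cancellation can be weakened.

\begin{proposition}\label{prop:sharp}
\begin{enumerate}
\item[(a)] If $n\ge3$, some admissible rule $\cG\ne\cF_{k,p}$ returns $\cO$ at every balanced profile in which at most two distinct ballots are cast.
\item[(b)] Let $N$ be the least size of a set of balanced profiles such that $\cF_{k,p}$ is the only admissible rule returning $\cO$ on all of them. Then
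$$(2^k-1)(2^{n-k}-1)\le N\le 2^n-n-1.$$
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $\cG$ count each vote for $\{c_1\}$ or $\cC-c_1$ twice and then apply $\cF_{k,p}$. This rule is admissible. All its winners at $\sum_c[c]$ contain $c_1$, so $\cG\ne\cF_{k,p}$. A balanced profile with at most one distinct ballot is a multiple of $[\cC]$. If there are two distinct ballots, some candidate lies in exactly one, so no candidate can lie in both or in neither. The profile is then a multiple of $[b]+[\cC\setminus b]$. In each case $\cG$ returns $\cO$.

(b) The profiles given by partitions of $\cC$ into two or three ballots lie in the subspace of $V$ where $\gamma_{\cC}=0$ and all scores are equal. This subspace has dimension $2^n-n-1$. Choose among these profiles a basis of their span, and suppose the chosen ones are null. Any other one, $\pi$, satisfies $\pi+\pi^-=\pi^+$ for nonnegative combinations $\pi^\pm$ of the basis, so it is null too. Theorem~\ref{thm:few} gives the upper bound.

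For the lower bound, fix $K_0\in\cO$. Exactly $(2^k-1)(2^{n-k}-1)$ ballots $b$ have $K_0\notin\cW_k(b)$. Given fewer balanced profiles than this, there is a nonzero linear map $\eta:V\to\R$ that vanishes on them and on every $[b]$ with $K_0\in\cW_k(b)$. Modify $\cF_{k,p}$ by adding $\varepsilon\eta(\pi)$ to the total score of $K_0$. For small $\varepsilon>0$, the new rule is admissible and returns $\cO$ on the given profiles.

Suppose it equals $\cF_{k,p}$. Then $\eta$ vanishes on all balanced profiles, which gives $\eta([b])=\sum_{c\in b}\eta([c])$. But $\eta([c])=0$ for $c\in K_0$, and $\eta([c])=\eta([K_0+c])-\eta([K_0])=0$ for $c\notin K_0$. Thus $\eta=0$, a contradiction.
\end{proof}

\subsection{Faithfulness, Consistency, Positive Scaling, and Disjoint Ballots}
We now determine what $p$-disjoint equality implies with no further help.

\begin{thm}\label{thm:main}
Let $n\ge k+2$. A voting rule satisfies $k$-faithfulness, consistency, positive scaling, and $p$-disjoint equality if and only if it is a palindromic $p$-Thiele rule. The weights can be taken in $\R^r$ with $r\le\lceil k/2\rceil$.
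\end{thm}

In the next five lemmas, $2\le k\le n-2$ and $\cF$ satisfies the four axioms. The first four construct a score that governs adjacent committees. The fifth shows that the winners maximize this score globally. We start with a local substitute for neutrality. A permutation $\tau$ of $\cC$ acts linearly on $V$ by $\tau[b]=[\tau b]$.

\begin{lemma}\label{lem:sym}
Let $\tau$ be the transposition of $c$ and $d$. On the edge $(S;c,d)$, every $v\in V$ satisfies $\tau v\sim-v$ and
\begin{equation}\label{eq:edge}
v\sim\sum_{b:\ c\in b,\ d\notin b}\bigl(\gamma_b(v)-\gamma_{\tau b}(v)\bigr)[b].
\end{equation}
\end{lemma}

\begin{proof}
Let $A\subseteq U\subseteq\cC$ with $|U|=k+1$ and $|A|\le k-1$, and put
$$\pi=\sum_{i\in U\setminus A}[A+i].$$
We claim that $U-i$ wins at $\pi$ for every $i\in U\setminus A$. This implies the lemma. Indeed, for $U=S+c+d$ and $A\subseteq S$ it gives $[A+c]+[A+d]\sim\pi\sim0$ on $(S;c,d)$, and both assertions follow from Lemma~\ref{lem:edge} by linearity.

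In proving the claim we choose $S,c,d$ afresh. Lemmas~\ref{lem:compare}(b) and \ref{lem:edge} give the following \emph{swap rule}. If every cast ballot containing $j$ also contains $i$, then a winner containing $j$ but not $i$ remains a winner when $j$ is replaced by $i$.

Nobody outside $U$ is approved in $\pi$, and each member of $A$ is on every cast ballot. By the swap rule, $U-c$ wins at $\pi$ for some $c\in U\setminus A$. Take any other $d\in U\setminus A$, and take $e\notin U$, which exists because $n\ge k+2$. Put
$$S=U\setminus\{c,d\},\qquad B=S\setminus A,\qquad \pi'=\pi+[B+e],\qquad K_{ij}=(U+e)\setminus\{i,j\},$$
where $i,j$ are distinct members of $U+e$. By the swap rule, some $K_{ij}$ wins at $\pi'$. We make three observations about winners at $\pi'$.
\begin{enumerate}
\item If $K_{ij}$ wins with $i,j\in S$, then $K_{ic}$ or $K_{ie}$ wins. Indeed, the swap rule lets $j$ replace $c$ if $j\in A$, and lets $j$ replace $e$ if $j\in B$.
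\item If $K_{je}$ wins with $j\ne c$, then $K_{ce}$ wins. For the pair $K_{ce},K_{je}$, we have $\pi\succeq0$ because $K_{ce}=U-c$ wins at $\pi$. We also have $[B+e]\succeq0$ because $c\notin B+e$. So $\pi'\succeq0$.
\item If $K_{cj}$ wins with $j\ne d$, then $K_{cd}$ wins. The ballots $A+d$ and $B+e$ partition $K_{cd}\cup K_{cj}$, so $[A+d]+[B+e]\sim0$ for the pair $K_{cd},K_{cj}$. No other ballot of $\pi'$ contains $d$, so $\pi'\succeq0$. The same argument applies with $c$ and $d$ exchanged.
\end{enumerate}
Together these show that $K_{cd}=S+e$ wins at $\pi'$. On $(S;d,e)$ we have $\pi'\sim[A+d]+[B+e]\sim0$, so $S+d$ wins at $\pi'$. Likewise $S+c$ wins at $\pi'$. Hence $\pi'\sim0$ on $(S;c,d)$. On that edge $[B+e]\sim0$, so $\pi\sim0$. Since $S+d=U-c$ wins at $\pi$, so does $S+c=U-d$. This proves the claim.
\end{proof}

\begin{lemma}\label{lem:triangle}
Let $v\in V$.
\begin{enumerate}
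\item[(a)] For adjacent $K,K'$, exactly one of $v\succ0$, $v\sim0$, $v\prec0$ holds. We write $\sgn_{K,K'}(v)=1,0,-1$ accordingly.
\item[(b)] Let $\{K_1,K_2,K_3\}$ have the form $\{S+c,S+d,S+e\}$ or $\{U-c,U-d,U-e\}$, with $c,d,e$ distinct. If $\sgn_{K_2,K_3}(v)=0$, then $\sgn_{K_1,K_2}(v)=\sgn_{K_1,K_3}(v)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first confine the winners to a given interval $\cO(P,Q)$. Let $\lambda_i$ be $2$ for $i\in P$, $1$ for $i\in Q\setminus P$, and $0$ otherwise. Choose an integer $M>2\max_b|\gamma_b(v)|$ and put
$$v^*=v+M\sum_{b\in\cI}\Bigl(\sum_{i\in b}\lambda_i\Bigr)[b].$$
Passing from $v$ to $v^*$ adds $M(\lambda_c-\lambda_d)$ to every coefficient in \eqref{eq:edge}. Thus $v^*\sim v$ on edges inside the interval, while $v^*\succ0$ on every edge $(S;c,d)$ with $\lambda_c>\lambda_d$. A committee outside the interval has a member $d$ and a nonmember $c$ with $\lambda_c>\lambda_d$, so it loses at $v^*$. Hence $\cF(v^*)\subseteq\cO(P,Q)$.

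For (a), apply this to the interval $\{K,K'\}$ and use Lemma~\ref{lem:compare}(a). For (b), apply it to the interval $\{K_1,K_2,K_3\}$. By Lemma~\ref{lem:compare}(b), $\cF(v^*)$ is $\{K_1\}$, $\{K_1,K_2,K_3\}$, or $\{K_2,K_3\}$. Both signs are then $1$, $0$, or $-1$, respectively.
\end{proof}

\begin{lemma}\label{lem:size}
Let $A,A'\subseteq S$. If $|A|=|A'|$ or $|A|+|A'|=k-1$, then $[A+c]\sim[A'+c]$ on the edge $(S;c,d)$.
\end{lemma}

\begin{proof}
Lemmas~\ref{lem:edge}(a) and \ref{lem:sym} give $[A+c]\sim-[(S\setminus A)+d]\sim[(S\setminus A)+c]$. So the second case follows from the first. For the first, it suffices to treat $A=R+s$ and $A'=R+t$, where $s,t\in S\setminus R$ are distinct.

Let $U=S+c+d$, and write $\sgn_{ij}$ for the sign on the edge $(U\setminus\{i,j\};i,j)$. Put
$$x=[R+s+c]+[R+t+d],\qquad y=[R+s+d]+[R+t+c].$$
By Lemma~\ref{lem:edge}(b), $\sgn_{sc}(x)=\sgn_{td}(x)=0$ and $\sgn_{tc}(y)=\sgn_{sd}(y)=0$. Lemma~\ref{lem:triangle}(b) then gives
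$$\sgn_{cd}(x)=\sgn_{sd}(x)=\sgn_{st}(x),\qquad \sgn_{cd}(y)=\sgn_{td}(y)=\sgn_{ts}(y).$$
Exchanging $s$ and $t$ turns $x$ into $y$, so $\sgn_{st}(x)=\sgn_{ts}(y)$ by Lemma~\ref{lem:sym}. Therefore $\sgn_{cd}(x)=\sgn_{cd}(y)$. Exchanging $c$ and $d$ also turns $x$ into $y$, so $\sgn_{cd}(x)=-\sgn_{cd}(y)$. It follows that $x\sim0$ on $(S;c,d)$, and hence $[R+s+c]\sim-[R+t+d]\sim[R+t+c]$.
\end{proof}

\begin{lemma}\label{lem:weights}
There are weights as in Definition~\ref{def:pal}, spanning $\R^r$ for some $r\le\lceil k/2\rceil$, such that $T_v$ governs $v$ for every $v\in V$.
\end{lemma}

\begin{proof}
For $\alpha\in\R^k$, let $\sigma_{S;c,d}(\alpha)$ be the sign on $(S;c,d)$ of
$$\sum_{j=1}^k\alpha_j[A_j+c],\qquad\text{where }A_j\subseteq S\text{ and }|A_j|=j-1.$$
By Lemma~\ref{lem:size}, the choice of the $A_j$ does not matter. We show that the choice of edge does not matter either.

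Lemma~\ref{lem:sym} gives $\sigma_{S;c,d}=\sigma_{S;d,c}$. If $e\notin S+c+d$, the displayed sum is equivalent to $0$ on $(S;d,e)$, so Lemma~\ref{lem:triangle}(b) gives $\sigma_{S;c,d}=\sigma_{S;c,e}$. Hence $\sigma_{S;c,d}$ depends only on $S$, and we call it $\sigma_S$.

Next let $S'=(S-s)+d$, with $s\in S$ and $d\notin S$, and choose $c\notin S+d$. For $j<k$, choose $A_j\subseteq S-s$ of size $j-1$, and put
$$x=\alpha_k[c]+\sum_{j<k}\alpha_j[A_j+c].$$
By Lemma~\ref{lem:size}, $x$ has sign $\sigma_S(\alpha)$ on $(S;c,d)$ and sign $\sigma_{S'}(\alpha)$ on $(S';c,s)$. With $U=S+c+d$, these edges compare $U-d$ and $U-s$, respectively, with $U-c$. No ballot in $x$ contains $s$ or $d$, so $x\sim0$ for the pair $U-d,U-s$. Lemma~\ref{lem:triangle}(b) gives $\sigma_S=\sigma_{S'}$. Such replacements connect all $(k-1)$-sets, so there is a single function $\sigma$.

The set $\{\alpha:\sigma(\alpha)=0\}$ is a subspace. The quotient $\Gamma$ of $\R^k$ by it is an ordered vector space, whose positive elements are the classes with $\sigma=1$. Let $w_j\in\Gamma$ be the class of the $j$th unit vector. Lemma~\ref{lem:edge}(c) gives $w_j>0$, and Lemma~\ref{lem:size} gives $w_j=w_{k+1-j}$. So $r=\dim\Gamma\le\lceil k/2\rceil$. Every ordered real vector space of dimension $r$ is isomorphic to lexicographic $\R^r$ \cite{HW}.

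Finally, by \eqref{eq:edge} and Lemmas~\ref{lem:edge}(a) and \ref{lem:size}, the sign of $v$ on $(S;c,d)$ is the sign of
$$\sum_{b:\ c\in b,\ d\notin b}\bigl(\gamma_b(v)-\gamma_{\tau b}(v)\bigr)w_{|b\cap S|+1}=T_v(S+c)-T_v(S+d).$$
Thus $T_v$ governs $v$.
\end{proof}

The function $T_v$ need not be unimodal, so Lemma~\ref{lem:climb} does not finish the proof. To compare two distant committees, we reduce $T_v$ to an affine function by subtracting unimodal functions at which those two committees tie.

\begin{lemma}\label{lem:global}
With these weights, $\cF(v)=\argmax T_v$ for every $v\in V$.
\end{lemma}

\begin{proof}
\emph{Step 1: the space of score functions.} Let $\chi_i(X)$ be $1$ if $i\in X$ and $0$ otherwise, and put $\chi_J=\prod_{i\in J}\chi_i$. For $1\le j\le k$, let $\Pol_j$ be the space of scalar functions on $\cO$ given by polynomials of degree at most $j$ in the $\chi_i$. It is spanned by the $\chi_J$ with $|J|=j$, because for $|J'|\le j$,
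$$\sum_{J\supseteq J',\ |J|=j}\chi_J=\binom{k-|J'|}{j-|J'|}\chi_{J'}.$$
The signed profiles $u_J=\sum_{b\subseteq J}(-1)^{|J\setminus b|}[b]$, for $J\in\cI$, form a basis of $V$ by M\"obius inversion. If some $i\in J$ lies outside $X$, the terms of $T_{u_J}(X)$ cancel in pairs that differ by $i$. If $J\subseteq X$ and $|J|=j$, then
$$T_{u_J}(X)=\sum_{i=0}^j(-1)^{j-i}\binom ji g(i).$$
Let $a_j\ge0$ be the absolute value of this element of the ordered space $\Gamma$. Then $a_1=w_1>0$, and
$$\cT:=\{T_v:v\in V\}=\Bigl\{\sum_{j=1}^k a_jf_j: f_j\in\Pol_j\Bigr\}.$$
If $T_v=0$, then $\cF(v)=\cO$ by Lemma~\ref{lem:climb}. So the outcome and the relations $\succeq_{K,K'}$ depend on $v$ only through $T_v$, and we may regard them as defined on $\cT$.

Now fix $T=\sum_ja_jf_j\in\cT$, a maximizer $K$ of $T$, and a winner $K'$ at $T$. We must show that $K$ wins and that $T(K')=T(K)$. We may assume $K\ne K'$. All relations below refer to the pair $K,K'$. By Lemmas~\ref{lem:compare} and \ref{lem:climb},
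\begin{equation}\label{eq:tie}
H\sim0\quad\text{for every unimodal $H\in\cT$ that is maximized at both $K$ and $K'$.}
\end{equation}
In particular, constant functions in $\cT$ are equivalent to $0$.

Put $z_i=\chi_i$ for $i\notin K'$ and $z_i=1-\chi_i$ for $i\in K'$. Then $z_i(K')=0$ for all $i$, and $z_i(K)=1$ exactly when $i$ lies in the symmetric difference $D=K\triangle K'$. Fix $i_0\in K\setminus K'$ and let $\ell=z_{i_0}$. Steps 2 to 4 prove that
\begin{equation}\label{eq:reduce}
a_jf_j\sim a_j\bigl(f_j(K)-f_j(K')\bigr)\ell\qquad(1\le j\le k).
\end{equation}

\emph{Step 2: products that vanish at both committees.} Let $m$ be a product of between $1$ and $j$ factors of the form $\chi_i$ or $1-\chi_i$, on distinct candidates, with $m(K)=m(K')=0$. We claim that $a_jm\sim0$, and may assume $a_j>0$.

The zero set of each factor is an interval. Any two of these intervals meet, since $2\le k\le n-2$. So the zero set of $m$ is connected. From any committee, we can follow a path until it first enters this set, and then move inside the set to any of its members. Along the way, $-a_jm$ never decreases. Hence $-a_jm$ is unimodal, and \eqref{eq:tie} proves the claim.

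\emph{Step 3: the case $j\ge2$.} By linearity, it suffices to prove \eqref{eq:reduce} with $f_j$ replaced by a monomial $z_J=\prod_{i\in J}z_i$, where $|J|\le j$. If $J=\emptyset$, the monomial is constant. If $J\not\subseteq D$, it vanishes at both committees and Step 2 applies. In both cases, both sides are equivalent to $0$.

Suppose $\emptyset\ne J\subseteq D$. We need $a_jz_J\sim a_j\ell$. If $|J|\ge2$ and $i\in J$, then $z_{J-i}-z_J=z_{J-i}(1-z_i)$ vanishes at both committees, so $a_jz_J\sim a_jz_{J-i}$. Repeating this gives $a_jz_J\sim a_jz_i$ for each $i\in J$. The same conclusion for the set $\{i,i_0\}$, which is allowed because $j\ge2$, gives $a_jz_i\sim a_j\ell$.

\emph{Step 4: the case $j=1$.} There are two possibilities.

First suppose that $Ma_h\le a_1$ for all $h\ge2$ and all positive integers $M$. Then every linear combination of $a_2,\dots,a_k$ is smaller than every positive multiple of $a_1$. So $f_1(X)>f_1(Y)$ implies $T(X)>T(Y)$. Neither the maximizer $K$ nor the winner $K'$ has a neighbor with larger $T$, so neither has a neighbor with larger $f_1$. By Lemma~\ref{lem:climb}(b), both maximize the affine function $f_1$. Thus $f_1(K)=f_1(K')$, and $a_1f_1\sim0$ by \eqref{eq:tie}. This is \eqref{eq:reduce}.

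Now suppose that $Ma_h>a_1$ for some $h\ge2$ and some positive integer $M$. Take $c\in K\setminus K'$ and $d\in K'\setminus K$, and put
$$m_1=\chi_c\chi_d,\qquad m_2=(1-\chi_c)(1-\chi_d),\qquad H=a_1(m_1-m_2)-Ma_h(m_1+m_2).$$
Since $m_1-m_2=z_c-z_d\in\Pol_1$, we have $H\in\cT$. The function $H$ is zero on committees containing exactly one of $c,d$, and negative elsewhere. Its zero set consists of two intervals joined by exchanging $c$ and $d$, so it is connected. Every other committee is adjacent to this set. Hence $H$ is unimodal, and $H\sim0$ by \eqref{eq:tie}.

Step 2 gives $a_hm_1\sim a_hm_2\sim0$, and therefore $a_1z_c\sim a_1z_d$. As $c$ and $d$ were arbitrary, $a_1z_i\sim a_1\ell$ for all $i\in D$. For $i\notin D$, Step 2 gives $a_1z_i\sim0$. The constant $1$ and the $z_i$ span $\Pol_1$, so \eqref{eq:reduce} follows.

\emph{Step 5: conclusion.} Summing \eqref{eq:reduce} gives $T\sim\delta\ell$, where $\delta=T(K)-T(K')\ge0$. The function $\delta\ell\in\cT$ is affine, so its winners are its maximizers, and $K$ is one of them. Hence $T\sim\delta\ell\succeq0$. Since $K'$ wins at $T$, so does $K$. If $\delta>0$, then $K'$ loses at $\delta\ell$, so $T\sim\delta\ell\succ0$. This is impossible because $K'$ wins at $T$. Thus $\delta=0$.
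\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
($\Rightarrow$) For $k=1$, Theorem~\ref{thm:few} gives $\cF=\cF_{1,p}$, which has the single weight $w_1=1$. For $k\ge2$, apply Lemmas~\ref{lem:weights} and \ref{lem:global}.

($\Leftarrow$) Consistency and positive scaling hold because $T_\pi$ is linear in $\pi$. Faithfulness holds because $g$ is strictly increasing. Let $b,b'$ be disjoint ballots. If $|b\cup b'|\le k$, the score at $[b]+[b']$ is maximized exactly by the committees containing $b\cup b'$. Otherwise, put $i=|K\cap b|$ and $i'=|K\cap b'|$, so that $i'\le k-i$. Since the weights are palindromic,
$$g(i)+g(i')\le g(i)+g(k-i)=g(k),$$
with equality exactly when $K\subseteq b\cup b'$. In both cases the outcome is $\cW_k(b\cup b')$.
\end{proof}

The plan of treating adjacent committees first also appears in \cite{DL}, where the proof relies on neutrality, continuity, and separating hyperplanes. Here the symmetry has to be derived (Lemmas~\ref{lem:sym}--\ref{lem:weights}), and the passage to distant committees has to allow lexicographic weights.

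We can now settle the question left open in \cite{N}, for all $n$, $k$, and $p$.

\begin{corollary}\label{cor:range}
The rule $\cF_{k,p}$ is the only admissible rule satisfying $p$-disjoint equality if and only if $k=1$, or $k=2$ and $n\ge4$.
\end{corollary}

\begin{proof}
For $k=1$, use Theorem~\ref{thm:few}. For $k=2$ and $n\ge4$, Theorem~\ref{thm:main} applies and $w_1=w_2$.

Let $n=k+1\ge3$, and take the rule $\cG\ne\cF_{k,p}$ from the proof of Proposition~\ref{prop:sharp}(a). It satisfies $p$-disjoint equality when $b\cup b'=\cC$. In every other case $|b\cup b'|\le k$, and the axiom follows from admissibility.

Finally, let $k\ge3$ and take the palindromic weights $(1,2,\dots,2,1)$. Choose a set $U$ of size $k+1$ and distinct $s,c,d\in U$. At $[\{s,c\}]+[U-c]$, the committee $U-c$ wins under $\cF_{k,p}$. Under the palindromic rule it loses to $U-d$ by $w_2-w_k=1$.
\end{proof}

Every palindromic rule returns $\cO$ at $\sum_c[c]$, and $\cG$ does not. So for $k\ge2$, the hypothesis $n\ge k+2$ cannot be removed from Theorem~\ref{thm:main}.

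By Proposition~\ref{prop:sharp}(b), cancellation on its own must be imposed on exponentially many profiles. With disjoint equality and $n\ge k+2$, one profile is enough. Let $b_j=\{c_1,\dots,c_j\}$ and
$$\pi^*=\sum_{j=1}^k\Bigl([b_j]+\sum_{c\notin b_j}[c]\Bigr).$$

\begin{corollary}\label{cor:one}
Let $n\ge k+2$. An admissible rule $\cF$ equals $\cF_{k,p}$ if and only if it satisfies $p$-disjoint equality and $\cF(\pi^*)=\cO$.
\end{corollary}

\begin{proof}
Every candidate has score $k$ in $\pi^*$, so $\cF_{k,p}(\pi^*)=\cO$. Conversely, $\cF$ is palindromic by Theorem~\ref{thm:main}. For $1\le i\le k$, exchanging $c_i$ and $c_{i+1}$ changes only the $i$th summand of $\pi^*$. That summand gives
$$T_{\pi^*}(b_{k+1}-c_{i+1})-T_{\pi^*}(b_{k+1}-c_i)=w_i-w_1.$$
If all committees win, all the weights are therefore equal.
\end{proof}

Lexicographic weights disappear under the usual continuity axiom. A rule is \textbf{continuous} if for all $\pi,\pi'\in\Pi$ there is a positive integer $M$ with $\cF(M\pi+\pi')\subseteq\cF(\pi)$.

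\begin{corollary}
Let $n\ge k+2$. The continuous admissible rules satisfying $p$-disjoint equality are exactly the palindromic $p$-Thiele rules with real weights.
\end{corollary}

\begin{proof}
Real weights give a continuous rule. Conversely, by Theorem~\ref{thm:few} we may assume $k\ge2$. Suppose $r\ge2$ in Lemma~\ref{lem:weights}, and choose $\alpha,\beta>0$ in $\Gamma$ with $M\beta<\alpha$ for all $M$. The $w_j$ span $\Gamma$, and so do the $a_j$ in the proof of Lemma~\ref{lem:global}, since the two families are related triangularly. Thus $\beta\chi_{c_1}$ and $-\alpha\chi_{c_1}$ lie in $\cT$. Since $T_\zeta$ is constant, adding multiples of $\zeta$ realizes them, up to constants, by profiles $\pi$ and $\pi'$. Every winner at $\pi$ contains $c_1$, and no winner at $M\pi+\pi'$ does. So the rule is not continuous.
\end{proof}

\section{Justifications with Whole Voters}
Real-valued profiles and positive scaling were introduced in \cite{N} to accommodate irrational values of $|b|^{1/p}$. For approval voting and satisfaction approval voting, $[b]$ is an integer profile. In these cases we can dispense with both, and with anonymity as well.

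\begin{definition}
An \textbf{election} assigns ballots to a finite nonempty set of voters drawn from an infinite pool. An \textbf{election rule} assigns a nonempty set of committees to each election, and may depend on the voters' names. Consistency is required for unions of elections with disjoint voter sets. A condition prescribing the outcome at a profile is required for every election with that profile.
\end{definition}

\begin{thm}
Let $p\in\{1,\infty\}$. Theorems~\ref{thm:few} and \ref{thm:main} and Corollaries~\ref{cor:range} and \ref{cor:one} hold for election rules, with positive scaling omitted from the axioms.
\end{thm}

\begin{proof}
Let $\cF$ be a $k$-faithful and consistent election rule. Each of the additional axioms makes $\cF$ return $\cO$ on every election with profile $[b]+[\cC\setminus b]$. By consistency, the same holds for every election with profile $M\zeta$, where $M$ is a positive integer.

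Let $E,E'$ be elections with the same profile $\pi$ and disjoint voter sets. For large $M$, choose an election $E''$ on new voters with profile $M\zeta-\pi$. The rule returns $\cO$ on $E+E''$ and on $E'+E''$, so
$$\cF(E)=\cF(E+E'+E'')=\cF(E').$$
If the voter sets overlap, compare both elections with a copy on new voters. Hence $\cF$ depends only on the profile.

Consistency gives $\cF(M\pi)=\cF(\pi)$. So $\cF(\pi/M)=\cF(\pi)$ and $\cF(0)=\cO$ define a consistent extension to rational profiles, invariant under positive rational scaling. The proofs of the four results now apply with $\Q$ as the field of scalars, and their counterexamples use integer profiles. The only change is in Lemma~\ref{lem:weights}, where $\Gamma$ becomes an ordered rational vector space of dimension $r\le\lceil k/2\rceil$. By Hahn's theorem \cite{H}, such a space has an order-preserving linear embedding into lexicographic $\R^r$, which is all that Theorem~\ref{thm:main} needs.
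\end{proof}

For $p=\infty$, faithfulness and three-ballot cancellation are special cases of the disjoint equality axiom of \cite{LS}. Thus consistency and that axiom, restricted to at most three voters, characterize multiwinner approval voting with no other assumption.

\begin{remark}
Some restriction on $p$ is necessary. Suppose $j^{-1/p}$ is irrational for some $j<n$, as happens for $p=2$ and $n\ge3$. On the rational span of $\{i^{-1/p}:1\le i\le n\}$, perturb the identity to a $\Q$-linear real-valued map $\phi$ with $\phi(1)=1$, $\phi(j^{-1/p})\ne j^{-1/p}$, and every $\phi(i^{-1/p})$ positive. On integer profiles, electing $k$ candidates with the largest $\phi(s_p(c,\pi))$ satisfies faithfulness, consistency, and all of $p$-cancellation. Yet this rule differs from $\cF_{k,p}$ at $x\pi^b+y\sum_{c\notin b}\pi^{\{c\}}$, when $|b|=j$ and $y/x$ lies strictly between $j^{-1/p}$ and $\phi(j^{-1/p})$.
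\end{remark}

\section{Conclusion}
Among faithful, consistent, and scale-invariant rules, $k,p$-approval voting is determined by partitions into at most three ballots, and also by pairs of ballots sharing at most one candidate. When $n\ge k+2$, pairs of disjoint ballots determine everything except a palindromic sequence of weights, and one further tie forces those weights to be equal.

Two questions remain. For $n=k+1\ge3$, we have shown that disjoint equality admits rules that are not palindromic, but we have not listed them all. For irrational normalizations, such as that of quadratic voting, cancellation on integer profiles is not enough. It would be useful to find a comparably small set of axioms for whole voters in that case.

\end{document}
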